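# Opaque Transactional Memory in Steps and Stalls

Claude

*Autonomous unpublished manuscript*

## Abstract

An opaque transactional memory (TM) must show a consistent state to every transaction, including those that later abort. Known lower bounds on the cost of this guarantee restrict the design of the TM, typically to disjoint-access parallelism and invisible reads. We prove bounds without such restrictions. They apply to every deterministic opaque TM, for $n$ asynchronous processes and at least $n^2$ data items, whose transactions neither abort nor block in the absence of conflicts. Time counts both steps and memory stalls.

Suppose that, in conflict-free executions, a read takes time at most $\rho$ and a transaction consisting of one write takes time at most $W$. We show that $\rho^2W\ge n/4$. Hence one of these costs is $\Omega(n^{1/3})$, whereas strict serializability allows both to be constant. We match the entire trade-off, up to polylogarithmic factors, with a strongly progressive opaque TM that has wait-free operations and uses unbounded base objects.

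We also show that quadratic validation can only be avoided at the price of hot spots or slow writes. If a one-write transaction takes at most $w$ steps, write contention is at most $c$, and $24cw^2\le n$, then some transaction with at most $m$ reads takes $\Omega(\min\{m^2,n/(cw)\})$ steps.

## 1 Introduction

A transactional memory (TM) executes groups of reads and writes, called *transactions*, so that they appear atomic. *Strict serializability* requires the committed transactions to fit one sequential order that respects real time. *Opacity* [11] extends the requirement to live and aborted transactions. A strictly serializable TM can check a transaction's reads once, at commit. An opaque TM must know that they are consistent every time it returns a value.

There are three standard ways to obtain this knowledge:

- A reader can *validate incrementally*, rechecking its earlier reads at each new one [13]. This takes quadratically many steps.
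- Writers can increment a *global version clock* [7]. Then all processes contend on one location, even if their data are unrelated.
- Reads can be made *visible* to writers [8]. Then readers contend on a shared indicator, or writers scan many private ones.

Kuznetsov and Ravi [15], strengthening a result of Guerraoui and Kapałka [12], showed that incremental validation is necessary under weak *disjoint-access parallelism* (DAP) and weak *invisible reads*. These two hypotheses exclude the second and third designs. They leave open whether opacity is itself expensive. A TM that violates them only mildly might conceivably have both few steps and little contention.

We show that no such TM exists, and we determine the cost up to polylogarithmic factors. The *time* of an operation is its number of steps plus the number of *memory stalls* it incurs [9, 10]. Our lower bounds concern deterministic TMs for $n$ processes and at least $n^2$ data items. The only progress assumption is that transactions neither abort nor block in executions without conflicts. The TM may use visible reads, multiple versions, shared logical clocks, and arbitrary read-modify-write primitives on unbounded base objects.

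Our first result (Section 4.3) relates the worst-case time $\rho$ of a read to the worst-case time $W$ of a transaction consisting of one write. Both are measured only in conflict-free executions. We prove that
$$\rho^2W\ \ge\ n/4 .$$
Thus constant-time writes force reads of time $\Omega(\sqrt n)$, and constant-time reads force writes of time $\Omega(n)$. In every case, one of the two costs is $\Omega(n^{1/3})$. Under strict serializability, both can be constant.

Our second result (Section 4.4) concerns whole transactions. Suppose that, in conflict-free executions, a one-write transaction takes at most $w$ steps and at most $c$ processes are ever about to modify the same base object. If $24cw^2\le n$, then a transaction with at most $m$ reads can be forced to take $\Omega(\min\{m^2,n/(cw)\})$ steps. So the quadratic bound survives without DAP and without invisible reads. In particular, a TM with constantly many steps per operation must have a hot spot of $\Omega(n)$ processes.

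We then show (Section 5) that these bounds are nearly optimal. For every $1\le b\le n$, we construct an opaque, strongly progressive TM with wait-free operations and
$$W=O(b\log^2 n),\qquad \rho=O\big(\sqrt{n/b}\,\log n\big).$$
It uses unbounded base objects, and its main component is a new version clock with constant contention. In this model, the optimal value of $\max\{\rho,W\}$ therefore lies between $\Omega(n^{1/3})$ and $O(n^{1/3}\log^{4/3}n)$.

## 2 Model

We use the model of [15] and the stall measure of [10].

**TM interface.** Transactions access data items called *t-objects*, each with at least two possible values. The *t-operations* are $\mathit{read}(X)$, $\mathit{write}(X,v)$ and $\mathit{tryC}$. Any of them may abort the transaction, and a $\mathit{tryC}$ that does not abort commits it. The *read set* and *write set* of a transaction contain the t-objects on which it has invoked reads and writes. Their union is its *data set*. A *unit write* is a transaction that performs one t-write and then $\mathit{tryC}$.

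**Implementations.** There are $n\ge2$ deterministic asynchronous processes, each running one transaction at a time. A transaction is identified by its process and a sequence number. Processes communicate only by applying deterministic read-modify-write primitives to individual *base objects*. A primitive is *trivial* if it can never change the object, and *nontrivial* otherwise.

**Executions.** An *event*, or *step*, is an invocation, a response, or an application of a primitive. A process with a pending t-operation is *poised* to take a uniquely determined next step. A transaction is *live* if it has started but has neither committed nor aborted. A process without a live transaction is *idle*. An execution fragment is *solo* if only one process takes steps in it.

For a fragment $\gamma$, let $\mathrm{acc}(\gamma)$ be the set of base objects accessed in $\gamma$. Let $\mathrm{mod}(\gamma)$ be the set of those to which a nontrivial primitive is applied.

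**Observation 1.** Let $D\gamma$ and $D'$ be executions. Suppose that the processes of $\gamma$ and the objects in $\mathrm{acc}(\gamma)$ have the same states after $D$ and after $D'$. Then $D'\gamma$ is an execution, and it leaves those processes and objects in the same states as $D\gamma$ does.

**Conflicts.** One transaction *precedes* another in real time if it commits or aborts before the other starts. Two transactions are *concurrent* if neither precedes the other. They *conflict* if the write set of one meets the data set of the other.

An execution is *conflict-free* if no two concurrent transactions conflict. It is *write-conflict-free* if no two concurrent transactions have intersecting write sets. Both classes are closed under prefixes, and the second contains the first.

**Stalls and contention.** Let $e$ be an event of process $p$ on base object $o$. It incurs $k$ *stalls* if $k$ is the largest number such that the $k$ events immediately before $e$ are nontrivial events on $o$ by distinct processes other than $p$. The *time* of a t-operation or transaction is the number of its steps plus the stalls they incur.

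The *contention* in a class of executions is the largest number of processes simultaneously poised to apply nontrivial primitives to one base object. If the contention is at most $c$, every step incurs at most $c$ stalls.

## 3 TM classes

**TM-correctness.** An execution is *opaque* if its live transactions can be completed, and all its transactions totally ordered, so that the following hold:

- The order respects real-time precedence.
- Every non-aborting t-read returns the latest value written by its own transaction or by an earlier committed one, or the initial value if there is none.

A completion may commit a live transaction only if it has invoked $\mathit{tryC}$, and it aborts the rest. *Strict serializability* imposes the same conditions on the committed transactions only.

**TM-progress.** A TM provides *conflict-free (CF) progress* if, in every finite conflict-free execution, no transaction aborts and every pending t-operation returns when continued solo.

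A TM is *progressive* if every aborted transaction conflicts with a concurrent one. It is *strongly progressive* [12] if it also has the following property. Whenever a nonempty set of transactions has no conflicts with transactions outside it, and its own conflicts involve at most one t-object, some member is not aborted. Every progressive TM whose t-operations are wait-free, or merely terminate when run solo, provides CF progress.

**Costs.** Let $\mathcal O$ be the class of opaque TMs in the model above that have at least $n^2$ t-objects and provide CF progress. The following worst-case costs are taken over *conflict-free* executions.

| Symbol | Cost |
|---|---|
| $\rho$ | time of a t-read |
| $W$ | time of a unit write |
| $w$ | steps of a unit write |
| $R(k)$ | steps of a read-only transaction with at most $k$ t-reads |

Invocations and responses count as steps, so $\rho\ge2$. Each lower bound is trivial if a cost appearing in it is infinite, so we take those costs to be finite.

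## 4 Time complexity of opaque TMs

Fix a TM in $\mathcal O$. Earlier proofs use DAP to obtain writers that modify disjoint base objects, and invisible reads to hide a reader from those writers. We obtain both effects by scheduling. Suspending at most $W$ processes lets us hold a unit write ready for later use, while no remaining process can modify anything it accesses.

### 4.1 When a read must validate

Let $D$ be a conflict-free execution in which no live transaction writes $X$. The writers of $X$ in $D$ are committed and totally ordered in real time. Let $\mathrm{val}_D(X)$ be the last value they wrote, or the initial value if there are none.

A fragment $\beta$ is a *prepared write of $X$ after $D$* if $D$ is as above, $D\beta$ is an execution, and $\beta$ consists of:

- all events of a committed unit write that writes to $X$ a value other than $\mathrm{val}_D(X)$;
- possibly some nontrivial events of other processes, each on the base object that the writer is then poised to access.

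The following lemma isolates the reordering argument of [12, 15].

**Lemma 2.** Let $\beta_X$ and $\beta_Y$ be prepared writes of distinct t-objects $X$ and $Y$ after $D$. Let $D\beta_Y\pi\alpha$ be a conflict-free execution, where $\pi\alpha$ is a solo run of a new read-only transaction $T$, $\pi$ contains a complete t-read of $X$, and $\alpha$ is a complete t-read of $Y$. Suppose that $\beta_X$, $\beta_Y$ and $\pi$ have disjoint sets of processes, and that

1. $\mathrm{mod}(\pi)\cap(\mathrm{acc}(\beta_X)\cup\mathrm{acc}(\beta_Y))=\emptyset$;
2. $\mathrm{mod}(\beta_Y)\cap\mathrm{acc}(\pi)=\emptyset$;
3. $\mathrm{mod}(\beta_X)\cap\mathrm{acc}(\beta_Y)=\emptyset$.

Then $\alpha$ accesses an object in $\mathrm{mod}(\beta_X)$.

*Proof.* In $D\beta_Y\pi\alpha$, transaction $T$ does not abort, and all writers of $X$ and $Y$ precede it. By opacity, it reads $\mathrm{val}_D(X)$ from $X$. From $Y$ it reads the value $v\ne\mathrm{val}_D(Y)$ written in $\beta_Y$.

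By (1), (2) and Observation 1, $D\pi\beta_Y$ is an execution that ends in the same configuration as $D\beta_Y\pi$. By (1) and (3), $D\pi\beta_X\beta_Y$ is also an execution. Its final configuration differs from the previous one only in $\mathrm{mod}(\beta_X)$ and in the states of the processes of $\beta_X$. If $\alpha$ avoids $\mathrm{mod}(\beta_X)$, then $D\pi\beta_X\beta_Y\alpha$ is therefore an execution.

Consider a serialization of this execution. The writers of $X$ and $Y$ in $D$ come before the three new transactions. Since $T$ reads $v$, it comes after the writer in $\beta_Y$. That writer comes after the writer in $\beta_X$, by real-time order. So $T$ must read from $X$ the value written in $\beta_X$. It reads $\mathrm{val}_D(X)$, a contradiction. ∎

### 4.2 Preparing writes

Consider a tuple $F=(E,Q,N,Z)$ with the following components:

- $E$ is a finite conflict-free execution in which all data sets have size at most $n$.
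- $Q$ is a set of *retired* processes. Every other process is idle after $E$.
- $N$ is a set of *forbidden* accesses, each of the form "read $X$" or "write $X$". It mentions at most $|Q|$ t-objects.
- $Z$ is a set of base objects.

A finite execution $E\gamma$ is *admissible* for $F$ if it is conflict-free, its data sets have size at most $n$, and $\gamma$ contains no step of a retired process and no invocation of a forbidden access. We call $F$ a *frame* if
$$\mathrm{mod}(\gamma)\cap Z=\emptyset\quad\text{for every admissible }E\gamma .$$
The *initial frame* has the empty execution and $Q=N=Z=\emptyset$.

The proof of the next lemma adapts the construction of stall executions by Ellen, Hendler and Shavit [10].

**Lemma 3.** Let $F=(E,Q,N,Z)$ be a frame with $|Q|<n$. There are a t-object $X$ not mentioned in $N$, a fragment $\beta$, and a frame $F'=(E',Q',N',Z')$ such that:

1. $Q'$ is the disjoint union of $Q$ and the set of processes of $\beta$, and $|Q'|\le|Q|+W$;
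2. $N'=N\cup\{\text{read }X,\text{write }X\}$, and no live transaction of $E'$ accesses $X$;
3. $Z'=Z\cup\mathrm{acc}(\beta)$ and $|\mathrm{acc}(\beta)|\le w$;
4. if $D$ is admissible for $F'$, then $\beta$ is a prepared write of $X$ after $D$, and both $D$ and $D\beta$ are admissible for $F$.

*Proof.* At most $|Q|(n+1)<n^2$ t-objects are mentioned in $N$ or accessed by live transactions of $E$. Choose any other t-object $X$, a value $v\ne\mathrm{val}_E(X)$, and a process $p\notin Q$. Define $N'$ as in (2).

We construct a unit write of $v$ to $X$ by $p$, one step at a time. Throughout, we maintain a fragment $\beta$ and a frame
$$F'=\big(E',\ Q\cup\{p\}\cup S,\ N',\ Z\cup\mathrm{acc}(\beta)\big)$$
such that $E'\beta$ is an execution. The fragment $\beta$ consists of the steps of $p$ constructed so far and one event of each process in $S$. Each of the latter events stalls a step of $p$. Initially $E'=E$, and $S$ and $\beta$ are empty. We only ever replace $E'$ by an execution admissible for the current frame.

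If the next step of $p$ after $E'\beta$ is an invocation, a response, or an access to $\mathrm{acc}(\beta)$, append it to $\beta$.

Otherwise, that step accesses an object $o\notin\mathrm{acc}(\beta)$. Among the executions admissible for $F'$, choose one that maximizes the number of non-retired processes poised to apply a nontrivial primitive to $o$. Let $S_o$ be the set of these processes. One at a time, let every other non-retired process that has a live transaction finish its pending t-operation, if any, and commit. CF progress makes this possible, and the execution remains admissible. Take it as the new $E'$, and add $S_o$ to $S$.

No admissible continuation now applies a nontrivial primitive to $o$. Just before such an event, $|S_o|+1$ processes would be poised on $o$, contrary to maximality. So $o$ can be added to the last component of the frame.

The old $\beta$ still extends the new $E'$, because its processes have not moved and $\mathrm{acc}(\beta)$ has not been modified. Append to $\beta$ the poised events of $S_o$, followed by the access of $p$ to $o$. This restores the invariant.

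At every stage, $E'\beta$ is conflict-free, since no transaction concurrent with that of $p$ accesses $X$. Hence the unit write does not abort, and it commits within $w$ steps. It incurs at least $|S|$ stalls, so $1+|S|\le W$. This proves (1)–(3).

Finally, let $D$ be admissible for the last frame $F'$. After $E'$, the processes of $\beta$ do not move in $D$, the objects in $\mathrm{acc}(\beta)$ are not modified, and $X$ is not accessed. Thus $\beta$ is a prepared write of $X$ after $D$, and $D\beta$ is conflict-free. After $E$, the execution $D\beta$ uses no process in $Q$ and no access in $N$. This proves (4). ∎

Let $F_0$ be a frame with fewer than $n-KW$ retired processes. Applying Lemma 3 $K$ times gives a *chain of length $K$*: frames $F_j=(E_j,Q_j,N_j,Z_j)$, distinct t-objects $X_j$, and fragments $\beta_j$ with disjoint sets of processes. A chain has three properties.

- **(P1)** If $D$ is admissible for $F_j$, then $\beta_j$ is a prepared write after $D$, and both $D$ and $D\beta_j$ are admissible for $F_{j-1},\dots,F_0$.
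- **(P2)** If $i<j$, then $\mathrm{mod}(\beta_j)\cap\mathrm{acc}(\beta_i)=\emptyset$. In particular, the sets $\mathrm{mod}(\beta_j)$ are pairwise disjoint.
- **(P3)** No live transaction of $E_K$ accesses any $X_j$.

Properties (P1) and (P3) are immediate from the lemma. Property (P2) holds because $E_j\beta_j$ is admissible for $F_{j-1}$ and $\mathrm{acc}(\beta_i)\subseteq Z_{j-1}$.

### 4.3 The trade-off between reads and writes

**Theorem 4.** Every TM in $\mathcal O$ satisfies $\rho^2W\ge n/4$. In particular, $\max\{\rho,W\}\ge(n/4)^{1/3}$.

*Proof.* Suppose that $n>4\rho^2W$. Put $m=\rho+1$ and $K=\rho m+1$. Since $\rho\ge2$,
$$(K+m+\rho m)W=(2\rho^2+3\rho+2)W\le4\rho^2W<n .$$

Build a chain of length $K+m$ from the initial frame. Call the indices $K+1,\dots,K+m$ *late*. Let $P$ be the union of the sets $\mathrm{acc}(\beta_\ell)$ over late $\ell$, so that $|P|\le mW$.

Starting after $E_{K+m}$, take the non-retired processes one at a time. Each runs solo a new transaction that reads $X_{K+1},\dots,X_{K+m}$. If it becomes poised to apply a nontrivial primitive to an object of $P$, stop it and take the next process. By (P3), the execution is conflict-free. It is also admissible for $F_K$.

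At most $\rho$ readers can be stopped at one object. Indeed, if $k$ of them took their poised steps consecutively, the last t-read would have time at least $k$. Hence at most $\rho mW$ readers are stopped in total. At most $(K+m)W$ processes are retired, so some reader $T$ completes all $m$ t-reads.

Let $D$ be the execution before $T$ starts, and let $\pi$ be the run of $T$. The stopped readers did not modify $P$, so every late $\beta_\ell$ is a prepared write after $D$. By (P1), so is every $\beta_j$ with $j\le K$. Moreover, $\mathrm{mod}(\pi)$ avoids $P$ by construction, and it avoids $Z_K$ because $D\pi$ is admissible for $F_K$.

We have $|\mathrm{acc}(\pi)|\le\rho m<K$. By (P2), some $j\le K$ therefore satisfies $\mathrm{mod}(\beta_j)\cap\mathrm{acc}(\pi)=\emptyset$. Thus $D\beta_j\pi$ is an execution. Extend it by a solo t-read $\alpha$ of $X_j$ by $T$. The result is conflict-free, because the writer of $X_j$ commits before $T$ starts.

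Consequently, $\alpha$ completes and accesses at most $\rho<m$ objects. By (P2), it avoids $\mathrm{mod}(\beta_\ell)$ for some late $\ell$. Since $j<\ell$, property (P2) also gives $\mathrm{mod}(\beta_\ell)\cap\mathrm{acc}(\beta_j)=\emptyset$. All hypotheses of Lemma 2 hold with $\beta_X=\beta_\ell$ and $\beta_Y=\beta_j$, but its conclusion fails. ∎

### 4.4 Incremental validation

Theorem 4 exhibits one expensive t-operation or unit write. We now force many expensive t-reads in the same transaction. Let $c\ge1$ bound the contention in conflict-free executions. Let $W^*$ be the worst-case time of a unit write in write-conflict-free executions.

**Lemma 5.** Let $1\le m\le n/2$, $R=R(2m)$ and $\kappa=\min\{c,W^*\}$. If $R<m^2/2$, then
$$n\le(4w+m)(W+\kappa w)+2(R+m)W .$$

*Proof.* Suppose that $n$ is larger. We prepare two families of writes. The reader will first read $m$ t-objects of the first family, and then $m$ values written by the second.

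*The first family.* Put $g=\lceil4w/m\rceil$ and $L=gm\le4w+m$. Build a chain of length $L$ from the initial frame. Denote its fragments by $\beta_\ell$, its t-objects by $X_\ell$, and its last frame by $(E,Q,N,Z)$. Then $|Z|\le Lw$.

Let $N^\circ$ forbid writing $X_1,\dots,X_L$ but allow reading them. Consider the executions $E\gamma$ that are admissible for $(E,Q,N^\circ,\emptyset)$ and satisfy $\mathrm{mod}(\gamma)\cap Z=\emptyset$. After each of them, every $\beta_\ell$ is still a prepared write.

Suppose that, after such an execution, $k$ processes outside $Q$ are poised to apply nontrivial primitives to some $o\in Z$. Clearly $k\le c$. To see that $k\le W^*$, choose $\ell$ with $o\in\mathrm{acc}(\beta_\ell)$ and run $\beta_\ell$ until just before its first event on $o$. Its writer is then poised to access $o$. Run the $k$ poised events, followed by the writer's step. This execution is write-conflict-free, and the writer incurs at least $k$ stalls. So $k\le\kappa$.

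Choose such an $E\gamma$ with a largest set $S$ of processes outside $Q$ poised to apply nontrivial primitives to $Z$. Then $|S|\le\kappa Lw$. By maximality, no admissible continuation without steps of $S$ modifies $Z$. Let all processes outside $Q\cup S$ commit their live transactions, and retire $S$. We obtain a frame
$$F_0=(E_0,\ Q\cup S,\ N^\circ,\ Z)$$
with at most $L(W+\kappa w)$ retired processes. Every $\beta_\ell$ is a prepared write after every execution admissible for $F_0$.

*The second family.* From $F_0$, build a chain of length $K=2(R+m)$. Denote its frames by $F_j$, its fragments by $\delta_j$, and its t-objects by $Y_j$. By the assumption on $n$, some process $q$ is still not retired.

Split $\{1,\dots,L\}$ into $g$ groups of size $m$. Call $j$ *bad* for a group if $\mathrm{acc}(\delta_j)$ meets $\mathrm{mod}(\beta_\ell)$ for more than $m/2$ of its members $\ell$. The sets $\mathrm{mod}(\beta_\ell)$ are disjoint and $|\mathrm{acc}(\delta_j)|\le w$. Hence each $j$ is bad for at most $2w/m\le g/2$ groups. By averaging, for some group the set $J$ of indices that are not bad has size at least $K/2=R+m$. Rename this group $\{1,\dots,m\}$.

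*The reader.* Put $D_0=E_K$ and $j_0=K+1$. Let $\pi_0$ be the solo run after $D_0$ in which $q$ starts a transaction and reads $X_1,\dots,X_m$. Say that a fragment *touches* $j$ if it accesses $\mathrm{mod}(\delta_j)$.

For $i=1,\dots,m$, we choose $j_i\in J$ with $j_i<j_{i-1}$ and set
$$D_i=D_{i-1}\delta_{j_i},\qquad \pi_i=\pi_{i-1}\alpha_i ,$$
where $\alpha_i$ is a solo t-read of $Y_{j_i}$. We maintain two invariants, both of which hold for $i=0$:

- $D_i\pi_i$ is admissible for $F_{j_i-1}$.
- Every $j\in J$ with $j\ge j_i$ is one of $j_1,\dots,j_i$ or is touched by $\pi_i$.

Let $i<m$. By (P2), $\pi_i$ touches at most $R$ indices. Since $|J|>R+i$, some index in $J$ below $j_i$ is untouched. Let $j=j_{i+1}$ be the largest one. This choice preserves the second invariant.

Both $D_i$ and $D_i\pi_i$ are admissible for $F_j$. By (P1), $\delta_j$ is a prepared write after $D_i$, and $D_{i+1}$ is admissible for $F_{j-1}$. Since $j$ is untouched, $\pi_i$ also extends $D_{i+1}$. Let $q$ now read $Y_j$, giving $\alpha_{i+1}$. The reader accesses at most $2m\le n$ t-objects. None of its reads is forbidden in $F_{j-1}$, and no live transaction of $D_{i+1}$ writes any of these t-objects. So the first invariant is preserved as well.

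Now apply Lemma 2 with $D=D_i$, $\pi=\pi_i$, $\beta_Y=\delta_j$ and $\beta_X=\beta_\ell$:

- Condition (1) holds because $D_i\pi_i$ is admissible for $F_j$, and $Z_j$ contains $Z\cup\mathrm{acc}(\delta_j)$.
- Condition (2) holds because $j$ is untouched.
- Condition (3) holds for at least $m/2$ values $\ell\le m$, because $j\in J$.

Hence $\alpha_{i+1}$ meets at least $m/2$ of the disjoint sets $\mathrm{mod}(\beta_\ell)$. In the conflict-free execution $D_m\pi_m$, the reader thus performs $2m$ t-reads and takes at least $m^2/2>R$ steps, a contradiction. ∎

**Theorem 6.** For every TM in $\mathcal O$:

1. If the contention in conflict-free executions is at most $c\ge1$, then for all $1\le m\le n/2$,
$$R(2m)\ \ge\ \min\Big\{\frac{m^2}{2},\ \frac{n}{6cw}-2w\Big\}.$$
If $24cw^2\le n$, the second term is at least $n/(12cw)$.
2. Let $\lambda$ be an integer such that, in write-conflict-free executions, every transaction that has invoked $k$ t-operations takes time at most $\lambda k$. Then $\lambda\ge n^{1/3}/5$.

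*Proof.* (1) Suppose that $R=R(2m)<m^2/2$. We have $W\le(c+1)w\le2cw$ and $R\ge4m$. Lemma 5 gives
$$n\le3cw(4w+m)+4cw(R+m)\le6cw(2w+R).$$

(2) Here $\lambda\ge2$ and $w,W,W^*\le2\lambda$. If $n<10\lambda$, the claim is immediate. Otherwise take $m=5\lambda$, so that $R(2m)\le\lambda(10\lambda+1)\le11\lambda^2<m^2/2$. Lemma 5 gives
$$n\le13\lambda(2\lambda+4\lambda^2)+4\lambda(11\lambda^2+5\lambda)=96\lambda^3+46\lambda^2<125\lambda^3 .\qquad∎$$

If $w=O(1)$ and $R(k)=O(k)$, then part (1) with a sufficiently large constant $m$ gives $c=\Omega(n)$.

## 5 A nearly optimal opaque TM

In our implementation, a transaction validates incrementally at first. Meanwhile, it obtains a timestamp a few steps at a time. Once it has the timestamp, each further t-read takes constantly many steps.

### 5.1 A clock with low contention

A *two-sided clock* provides operations `rstamp` and `wstamp`. It also provides a locally computable relation $t\prec s$ between a result $t$ of `wstamp` and a result $s$ of `rstamp`. We require:

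- **(C1)** If the call returning $t$ ends before the call returning $s$ begins, then $t\prec s$.
- **(C2)** If the call returning $s$ ends before the call returning $t$ begins, then $t\not\prec s$.

**Shared objects.** Fix positive integers $a,b,c$ with $abc\ge n$. Partition the processes into $b$ *reader groups* of size at most $ac$. Partition them again into $a$ *writer groups* of size at most $bc$.

Each pair of a reader group and a writer group has a *channel*. It consists of two arrays of counters, $x$ and $y$, each of length $4\max\{a,b\}$ and initially zero.

A call of `rstamp` uses the $d=a$ channels of the caller's reader group. It increments only the $x$-counters, which we call its *own* counters, and the $y$-counters are its *opposite* counters. A call of `wstamp` uses the $d=b$ channels of the caller's writer group, with $x$ and $y$ exchanged. In both cases, the call uses $d$ channels and its group has at most $dc$ members.

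Each counter has its own *gate*, a complete binary tree of height $\lceil\log_2 d\rceil$. Every node is a fetch-and-add object, initially zero. The members of the group that increments the counter are assigned to the leaves, at most $c$ to each.

**Attempts.** In an *attempt* on a counter $z$, a process climbs the gate from its leaf and adds $1$ to each node. It is *admitted* at a node if the previous value was less than $c$. Otherwise it is *refused* and climbs no further. If it is admitted at the root, it increments $z$. In either case, it then subtracts $1$ from every node it incremented, from the top down.

**Obtaining a stamp.** In each channel, the caller looks for an own counter that is incremented during its call. It does not matter which process performs the increment.

```
Algorithm 1: rstamp and wstamp

U := the caller's d channels;  k := 4
while U is not empty:
    read own counters 1..k of every channel in U       (first collect)
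    make one attempt on each of these counters
    read these counters again                          (second collect)
    for each channel u in U in which one of them changed:
        choose such a counter, with index i
        record i and the counter's value in the second collect
        read and record the opposite counters 1..i of u
        remove u from U
    k := 2k
return the caller's group and all records
```

**Comparing stamps.** Stamps $s$ and $t$ have exactly one channel in common. Suppose that, in this channel, $s$ recorded index $i$ with value $\xi$, and $t$ recorded index $j$ with value $\eta$.

- If $j\le i$, then $t\prec s$ means that the value of $y[j]$ recorded in $s$ is at least $\eta$.
- If $j>i$, then $t\prec s$ means that the value of $x[i]$ recorded in $t$ is less than $\xi$.

### 5.2 The TM

**Shared objects.** Besides the clock, there is one base object $V_X$ for each t-object $X$. It holds a lock bit and a *version*, which consists of a value, the writer's identifier, and a stamp. The initial stamp is $\bot$, with $\bot\prec s$ for every $s$.

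**Operations.** A transaction buffers its writes and logs the versions it reads. To *validate*, it rereads every logged $V_X$ and checks that the version is unchanged and is not locked by another transaction. The flag `fast` is initially false. An aborting transaction first releases its locks.

```
Algorithm 2: the TM

read(X):
 1  if X was already read or written, return the local copy
 2  read V_X; abort if it is locked; log its version v
 3  if fast: abort unless v.stamp ≺ s
 4  else:    advance this transaction's call of rstamp
             validate; abort on failure
             if the call has returned a stamp s, set fast := true
 5  return v.value

write(X, value): buffer the value and return ok

tryC:
 6  if the write set is empty, commit
 7  for each X in the write set:
        read V_X; abort if it is locked
        set its lock bit by one compare-and-swap; abort on failure
 8  t := wstamp()
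 9  validate; abort on failure
10  for each X in the write set:
        write to V_X the new version, with stamp t, unlocked
11  commit
```

To define "advance", divide a call of `rstamp` into *units*, each a single read or a whole attempt. Charge each unit its maximum possible number of steps. The $i$-th execution of line 4 runs further units for as long as the total charge stays at most $i^2$. A transaction that ends early abandons its call between two units.

### 5.3 Proof of correctness

**Lemma 7.** Suppose that an interval $I$ of an execution contains a whole attempt on a counter $z$, and that $z$ is not incremented during $I$. Then at least $c$ attempts on $z$ are in progress at an endpoint of $I$.

*Proof.* Call an attempt on $z$ *inner* if it lies within $I$. Every inner attempt is refused. Choose a node $u$ of maximum height at which an inner attempt is refused, and consider the first such refusal at $u$.

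At that moment, at least $c$ other attempts have incremented $u$ and have not yet decremented it. Suppose that one of them is inner. It was admitted at $u$, since we chose the first refusal. It must then either increment $z$ or be refused higher up, and both are impossible. So all these attempts overlap $I$ without lying within it. ∎

**Lemma 8.** Algorithm 1 is a two-sided clock with contention at most $2c$. In every execution, `rstamp` takes $O(a\log^2 2a)$ steps and `wstamp` takes $O(b\log^2 2b)$ steps. The first bound also holds for the total charge.

*Proof.* (Ordering) Counters never decrease. The own value recorded by a call exceeds the value of that counter when the call began, and is at most its value when the call ended.

Suppose that the call of $t$ ends before that of $s$ begins. If $j\le i$, then $s$ reads $y[j]\ge\eta$. If $j>i$, then $t$ read $x[i]<\xi$. This proves (C1).

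Suppose instead that the call of $s$ ends before that of $t$ begins. If $j\le i$, then $s$ read $y[j]<\eta$. If $j>i$, then $t$ reads $x[i]\ge\xi$. This proves (C2).

(Contention) At any time, at most $c$ processes have been admitted at a given node and have not yet decremented it. A process poised to modify an internal node has this status at one of its two children. A process poised to increment a counter has this status at the root of its gate. A leaf is used by at most $c$ processes. So the contention is at most $2c$.

(Steps) We claim that $|U|k\le4d$ at the start of every iteration. This holds initially. Consider an iteration with parameter $k$, and let $I$ be the interval between its two collects. Let $U'$ be the set of channels that remain afterwards.

None of the $|U'|k$ counters tried in those channels is incremented during $I$. By Lemma 7, each of them accounts for $c$ attempts in progress at an endpoint of $I$. All these attempts belong to the caller's group. That group has at most $dc$ members, each making one attempt at a time. Therefore $|U'|kc\le2dc$, which gives $|U'|\cdot2k\le4d$, as claimed.

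It follows that $k\le4d$ in every iteration. So the arrays are long enough, and there are at most $1+\log_2d$ iterations. Each performs $O(d)$ reads and at most $4d$ attempts, and an attempt takes $O(\log2d)$ steps. ∎

**Lemma 9.** Algorithm 2 is opaque.

*Proof.* Fix a finite execution. Call a transaction *successful* if it passes line 9. Complete the execution by committing the successful transactions and aborting all other live ones.

The *point* of a successful transaction is the step at which it acquires its last lock. A version of $X$ is *current* from its writer's point until the next point of a successful writer of $X$. The initial version is current until the first such point. Thus each version is current during an interval.

A successful writer holds its lock on $X$ from its point until it installs its version. Consequently, whenever $V_X$ is unlocked, its version is current.

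Let $T$ be successful. Every version in its log was current when first read. After the point of $T$, line 9 finds the same version either unlocked or locked by $T$. In the latter case, no other writer of that t-object has its point while $T$ holds the lock. In both cases, the version is current immediately before the point of $T$.

Now let $T$ be any other transaction. If it never completes a successful validation in line 4, it returns no value read from shared memory, and we take its first event as its point. Otherwise, its point $\theta$ is the start of its last successful validation in line 4.

Each version that $T$ returns through line 4 is seen unlocked both before and after $\theta$. It is therefore current at $\theta$.

Each version that $T$ returns through line 3 is current at some moment after $\theta$. If it is not the initial version, it has a stamp $t\prec s$. By (C2), the call that produced $t$ began before the call that produced $s$ ended, and hence before $\theta$. Its writer's point is earlier still. So in either case this version is also current at $\theta$.

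Order the transactions by their points. Every point lies within its transaction, so the order respects real time. We have shown that it makes all reads from shared memory legal, and the reads in line 1 are then legal as well. ∎

**Lemma 10.** Algorithm 2 is strongly progressive.

*Proof.* If $T$ aborts in line 2, 4, 7 or 9, then some $V_X$ in its data set was locked or changed by another transaction during $T$. If $T$ aborts in line 3, then by (C1) the writer of the offending version had not finished `wstamp` when $T$ began `rstamp`. In every case, the abort is caused on some t-object $X$ by a concurrent writer $T'$ that locked $X$. So the TM is progressive.

Now take a set of transactions that has no conflicts with outsiders and whose conflicts involve at most one t-object. Suppose that a member $T$ aborts. Then the t-object is $X$, and $T'$ is also a member. If $T'$ aborts too, the cause must again be on $X$. Since $T'$ holds that lock, the cause can only be a changed version in line 9. The writer of that version is a successful member of the set, and it never aborts. ∎

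**Theorem 11.** For all positive integers $a,b,c$ with $abc\ge n$, there is an opaque, strongly progressive TM with wait-free t-operations that uses read, write, fetch-and-add and compare-and-swap on unbounded base objects, such that:

1. a t-read takes $O(\sqrt a\,\log2a)$ steps, and the first $m$ t-reads of a transaction take $O(m+\min\{m^2,\ a\log^22a\})$ steps in total;
2. a t-write and a read-only $\mathit{tryC}$ take $O(1)$ steps, and any other $\mathit{tryC}$ takes $O(k+b\log^22b)$ steps, where $k$ is the size of the data set;
3. the contention in write-conflict-free executions is at most $2c$.

*Proof.* Opacity and strong progressiveness follow from Lemmas 9 and 10.

Let $\tau=O(a\log^22a)$ bound the total charge of `rstamp`. A transaction executes line 4 at most $\lceil\sqrt\tau\rceil$ times. The $i$-th execution spends $O(i+\log2a)$ steps on the clock and $i$ steps on validation. The first $i$ executions together take $O(i^2)$ steps. This proves (1). Part (2) follows from Lemma 8.

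Only transactions that write $X$ apply nontrivial primitives to $V_X$. In a write-conflict-free execution, at most one of them is live at a time. Together with Lemma 8, this proves (3). ∎

**Tightness.** Taking $c=1$ and $a=\lceil n/b\rceil$ gives $W=O(b\log^2n)$ and $\rho=O(\sqrt{n/b}\,\log n)$. Hence $\rho^2W=O(n\log^4n)$ for every $1\le b\le n$, which matches Theorem 4 up to a polylogarithmic factor.

With $b=\lceil n^{1/3}/\log^{2/3}n\rceil$, a transaction with $k$ t-operations takes time $O(kn^{1/3}\log^{4/3}n)$ in every write-conflict-free execution. This matches Theorem 6(2) in the same sense. Taking $a=\lceil n/(bc)\rceil$ for general $c$ likewise matches Theorem 6(1) in the range $24cw^2\le n$.

At the two ends of the trade-off, the logarithms disappear. Give each process one counter. Let `wstamp` increment the caller's counter and let `rstamp` read all counters, with $t\prec s$ when $s$ saw that increment. Algorithm 2 then has $W=O(1)$ and $\rho=O(\sqrt n)$. Alternatively, let `rstamp` increment and `wstamp` read, with $t\prec s$ when $t$ missed the increment. Then $\rho=O(1)$ and $W=O(n)$.

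**Strict serializability.** Delete lines 3, 4 and 8, and let read-only transactions validate before they commit. The result is standard commit-time validation. The proof of Lemma 9 applies to its committed transactions, with a read-only transaction placed at the start of its final validation. This TM is progressive, and a transaction with $k$ t-operations takes time $O(k)$ in write-conflict-free executions. In particular, $\rho$ and $W$ are constant. So the bounds of Section 4 measure the cost of opacity over strict serializability.

## 6 Related work and concluding remarks

The closest results are the quadratic validation bounds of Guerraoui and Kapałka [12] and of Kuznetsov and Ravi [15]. Both assume forms of DAP and read invisibility, a combination also studied by Attiya, Hillel and Milani [2]. Theorem 6 needs neither assumption. It does not formally subsume the bound of [15], which uses a weaker progress condition and is stated without reference to $n$. Theorem 11 shows that a dependence on $n$ is unavoidable in our setting.

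Guerraoui and Kapałka [11] first separated opacity from strict serializability in complexity, for single-version TMs with invisible reads and a stricter form of progressiveness. Brown and Ravi [5] proved a quadratic bound without DAP for hybrid TMs with invisible reads. There, hardware conflict detection keeps the writers apart. Kuznetsov and Ravi [16] proved a linear stall bound for obstruction-free TMs. Their proof uses conflicting writers, and they show that progressive TMs avoid that bound.

Stalls were introduced by Dwork, Herlihy and Waarts [9]. The step-by-step maximization in Lemma 3 comes from Ellen, Hendler and Shavit [10], who use it to make one operation slow. We use it to turn fast writes into a nested family of prepared writes, which takes the place of DAP.

Algorithm 2 combines the validation of DSTM [13] with the commit protocol of TL2 [7]. Accepting another process's clock increment is familiar from variants of TL2, and reducing clock contention remains a practical concern [14]. Our gates resemble the $k$-exclusion trees of Anderson and Moir [1], and the arrangement of channels resembles grid quorums [17]. Per-process clocks appear in the work of Avni and Shavit [3]. Their TM permits aborts without conflicts and is therefore outside $\mathcal O$. So are TMs in which unrelated transactions wait for a global lock, such as NOrec [6], and TMs that rely on synchronized hardware clocks.

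Three questions remain open. The first is whether the logarithmic factors in Theorem 11 can be removed. The second is whether Theorem 6(2) still holds when the time bound is required only in conflict-free executions. The third is how much randomization helps against weaker schedulers, a question that Bender et al. [4] study for individual shared primitives.

## References

[1] J. H. Anderson and M. Moir. Using local-spin $k$-exclusion algorithms to improve wait-free object implementations. *Distributed Computing* 11(1), 1997.

[2] H. Attiya, E. Hillel and A. Milani. Inherent limitations on disjoint-access parallel implementations of transactional memory. *Theory of Computing Systems* 49(4), 2011.

[3] H. Avni and N. Shavit. Maintaining consistent transactional states without a global clock. *SIROCCO*, 2008.

[4] M. A. Bender, G. E. Blelloch, M. Farach-Colton, Y. Hu, R. Johnson, R. Oshman and R. Zhou. Fast concurrent primitives despite contention. arXiv:2604.14530, 2026.

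[5] T. Brown and S. Ravi. On the cost of concurrency in hybrid transactional memory. arXiv:1907.02669, 2019.

[6] L. Dalessandro, M. F. Spear and M. L. Scott. NOrec: streamlining STM by abolishing ownership records. *PPoPP*, 2010.

[7] D. Dice, O. Shalev and N. Shavit. Transactional locking II. *DISC*, 2006.

[8] D. Dice and N. Shavit. TLRW: return of the read-write lock. *SPAA*, 2010.

[9] C. Dwork, M. Herlihy and O. Waarts. Contention in shared memory algorithms. *Journal of the ACM* 44(6), 1997.

[10] F. Ellen, D. Hendler and N. Shavit. On the inherent sequentiality of concurrent objects. *SIAM Journal on Computing* 41(3), 2012.

[11] R. Guerraoui and M. Kapałka. On the correctness of transactional memory. *PPoPP*, 2008.

[12] R. Guerraoui and M. Kapałka. The semantics of progress in lock-based transactional memory. *POPL*, 2009.

[13] M. Herlihy, V. Luchangco, M. Moir and W. N. Scherer III. Software transactional memory for dynamic-sized data structures. *PODC*, 2003.

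[14] Z. Kent, G. E. Blelloch and A. Costa. μSTM: a lightweight and efficient STM supporting general types and deferred aborts. *SPAA*, 2026.

[15] P. Kuznetsov and S. Ravi. Progressive transactional memory in time and space. arXiv:1502.04908, 2015.

[16] P. Kuznetsov and S. Ravi. Why transactional memory should not be obstruction-free. arXiv:1502.02725, 2015.

[17] M. Maekawa. A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. *ACM Transactions on Computer Systems* 3(2), 1985.
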